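# Sharp Oracle Thresholds for Discontinuous Penalized Estimating Functions in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study variable selection by penalized estimating functions that may be discontinuous and need not be monotone or the gradient of a loss. There are $n$ independent and identically distributed observations and $d\to\infty$ coefficients, of which $s$ are nonzero, with $(s+\log d)\log^2n=o(n)$. We assume exponential tails, a Lipschitz bound on an exponential moment of the increments, and a smooth mean whose slope is boundedly invertible on the true model. Suppose that the level of a penalty such as SCAD is at least a large multiple of $(\log d/n)^{1/2}+s\log n/n$, and that the nonzero coefficients exceed a multiple of that level. Then, with probability tending to 1, an exact zero-crossing exists and all zero-crossings sufficiently near the truth select the correct model. Their nondegenerate linear contrasts have the oracle normal limit if $s\log n=o(n^{1/2})$. Under one more condition on the slope, this holds for all sparse zero-crossings in a fixed ball. Over this class of estimating functions, neither the order of the penalty level nor the condition $s\log n=o(n^{1/2})$ can be improved, even by a logarithm, when the equations are solved to within $1/n$.

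**Keywords:** Bahadur representation; Censoring; Exponential mechanism; Missing data; Oracle property; Smoothly clipped absolute deviation; Zero-crossing

## 1. INTRODUCTION

Many semiparametric estimators solve equations that have jumps and that do not come from an optimization problem. Johnson, Lin, and Zeng (2008) showed that variables can be selected in such problems by penalizing the equations. Their Theorem 1 states that a root-$n$-consistent approximate zero-crossing exists and that every such zero-crossing has the oracle property of Fan and Li (2001). It gives an exact solution under a continuity assumption. The number $d$ of coefficients is fixed, and a uniform linear expansion of the estimating function is assumed.

Later work allows both $d$ and the number $s$ of nonzero coefficients to grow, but gives up one of the two features above. One line of work requires smoothness. Wang, Zhou, and Qu (2012) extended the penalized generalized estimating equations of Fu (2003) to growing dimension, and Loh and Wainwright (2017) proved support recovery for stationary points of smooth penalized losses. The most general theory that we know is that of Gauss and Nagler (2026). It covers nongradient equations with $d>n$, and assumes continuity, Lipschitz increments, and a negative definite bound on the slope. For smooth equations, a bias of order $s/n$ can already destroy asymptotic normality when $s$ is of order $n^{1/2}$ (Portnoy 1988; Lin et al. 2024).

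The other line of work allows jumps but relies on a convex loss, chiefly that of quantile regression. The normality results of Welsh (1989) and He and Shao (2000) for discontinuous scores require $s^3/n\to0$, up to logarithms. He et al. (2023) reached $s^{8/3}/n\to0$ by smoothing the loss. For selection, Wang, Wu, and Li (2012) required coefficients of larger order than $n^{-1/2}\max\{s,(\log d)^{1/2}\}$, and Fan, Xue, and Zou (2014) required order $(s\log d/n)^{1/2}$. Tan, Wang, and Zhou (2022) reached $(\log d/n)^{1/2}$, again after smoothing.

The cubic condition has a simple source. A function with jumps has increments whose variance is proportional to the distance between the arguments. Bounding its empirical process uniformly over a ball of radius $(s/n)^{1/2}$ therefore gives a remainder of order $(s/n)^{3/4}$.

In this article we remove that loss without smoothing, convexity, or monotonicity. Under the moment and slope conditions of Section 3, the remainder of each linear contrast is of order
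$$\frac{s\log n}{n}+s^{1/4}\Big(\frac{\log n}{n}\Big)^{3/4}.$$
This gives selection at the level $(\log d/n)^{1/2}+s\log n/n$ and normality when $s\log n=o(n^{1/2})$. We also show that both thresholds are exact for the class considered.

The proof bounds the empirical process only at the root. Although the root is a discontinuous function of the data, changing $k$ observations moves it by $O\{(k+s)\log n/n\}$. It is therefore close to a randomized estimator whose density changes by a bounded factor when one observation changes. For that estimator the first moment of the increments matters, rather than the second.

The tools come from differential privacy. The randomization is an exponential mechanism (McSherry and Talwar 2007) with an inverse sensitivity score (Asi and Duchi 2020), as in the reductions from robustness to privacy of Hopkins et al. (2023) and Asi, Ullman, and Zakynthinou (2023). That privacy limits overfitting is due to Dwork et al. (2015). Our passage from means to tails is a variant of the monitor argument of Bassily et al. (2016) and Feldman and Vondrák (2018).

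Section 2 describes the estimating functions, Section 3 states the results, and Section 4 discusses their scope. The proofs are in the appendices.

## 2. PENALIZED ESTIMATING FUNCTIONS

### 2.1 General Setting

Let $Z_1,\dots,Z_n$ be independent copies of a random vector $Z$ with law $P$. The model may change with $n$. The true parameter $\beta_0\in\mathbb R^d$ vanishes outside $S=\{1,\dots,s\}$, where $s\ge1$. Consider
$$U(\beta)=\sum_{i=1}^n\psi(Z_i;\beta)+R(\beta),\tag{1}$$
where $\psi$ is an $\mathbb R^d$-valued Borel function with $E\psi(Z;\beta_0)=0$. The random remainder $R$ allows for estimating functions that are only approximately sums. Write
$$\Psi(\beta)=n^{-1}\sum_{i=1}^n\psi(Z_i;\beta),\qquad M(\beta)=E\psi(Z;\beta),\qquad V=\operatorname{cov}\{\psi(Z;\beta_0)\}.$$
Following Johnson et al. (2008), the penalized estimating function has components
$$U^P_j(\beta)=U_j(\beta)-nq_j(|\beta_j|)\operatorname{sgn}(\beta_j).\tag{2}$$
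The functions $q_j:[0,\infty)\to[0,\infty)$ are continuous and may depend on the data.

We use $\|\cdot\|$ for the Euclidean and spectral norms, and index sets as subscripts for subvectors and submatrices. Fix an integer $1\le m\le n$, the largest number of spurious predictors considered. Let $\mathcal T$ consist of the sets $T\supseteq S$ with $|T\setminus S|\le m$, and put
$$\Theta_T(r)=\{\beta:\ \beta_j=0\text{ for }j\notin T,\ \|\beta-\beta_0\|\le r\},\qquad \Theta(r)=\bigcup_{T\in\mathcal T}\Theta_T(r).$$

The next two examples have $R=0$ and
$$\psi(Z;\beta)=\tilde x\,\varphi(x^\top\beta),\tag{3}$$
where $x$ is the vector of predictors, $\tilde x$ is a vector of instruments, and $\varphi$ is a scalar function that depends on $Z$. The main theorem does not require this form.

### 2.2 Application to Censored Data

Suppose that the $\alpha$-quantile of $Y$ given $x$ is $x^\top\beta_0$. Let the censoring variable $C$ be recorded for every subject and be independent of $Y$ given $x$. The estimating function of Powell (1986) is (3) with $\tilde x=x$ and
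$$\varphi(v)=I(C>v)\,[\alpha-I\{\min(Y,C)\le v\}].$$
It is neither continuous nor monotone.

### 2.3 Application to Missing Data

Suppose that $P(Y\le x^\top\beta_0\mid\tilde x)=\alpha$, as in the instrumental variable model of Chernozhukov and Hansen (2005). Let $O$ indicate a complete record, and let $p=P(O=1\mid Y,x,\tilde x)$ be known by design. The weighted complete-case estimating function is (3) with
$$\varphi(v)=(O/p)\{\alpha-I(Y\le v)\}.$$
The slope of its mean is in general asymmetric, so it is not the gradient of a loss.

## 3. ASYMPTOTIC RESULTS

The conditions involve a constant $L\ge2$ and nonrandom sequences $r>0$, $\lambda>0$, $\tau\ge0$, and $\mu\in[0,L]$. A nonmeasurable supremum is to be replaced by a measurable majorant.

**C.1.** For every $T\in\mathcal T$, every unit vector $u$ supported in $T$, and all $\beta,\beta'\in\Theta_T(1/L)$, we have $E\exp\{|u^\top\psi(Z;\beta_0)|/L\}\le2$ and
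$$E\exp\Big\{L^{-1}\sup_{\|b-\beta\|_1\le n^{-L}}|u^\top\psi(Z;b)-u^\top\psi(Z;\beta')|\Big\}\le1+\|\beta-\beta'\|+n^{-1}.$$

**C.2.** There is a nonrandom matrix $A$ with $\|A_{SS}^{-1}\|\le L$ such that, for the same $T,\beta,\beta'$, we have $\|A_{TT}\|\le L$ and
$$\|\{M(\beta)-M(\beta')+A(\beta-\beta')\}_T\|\le L(\|\beta-\beta_0\|+\|\beta'-\beta_0\|)\,\|\beta-\beta'\|.$$

**C.3.** With probability tending to 1, $\|R_T(b)\|\le n\tau+L|T\setminus S|\log(nd)$ for all $T\in\mathcal T$ and all $b$ within $\ell_1$-distance $n^{-L}$ of $\Theta_T(r)$.

**C.4.** With probability tending to 1, there are $\tau_1,\dots,\tau_s\ge0$ with $\sum_j\tau_j^2\le\tau^2$ such that, for all $\beta\in\Theta(r)$,
$$q_j(|\beta_j|)\le\tau_j+\mu(|\beta_j-\beta_{0j}|-\lambda)_+\quad(j\le s),\qquad q_j(|\beta_j|)\ge\lambda-\mu|\beta_j|\quad(j>s).$$

The last condition is optional. It enlarges the set of zero-crossings to which the theorem applies.

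**C.5.** For every $T\in\mathcal T$, every diagonal matrix $D$ with diagonal entries at least $-\mu$, and every vector $v$, we have $\|(A_{TT}+D)v\|\ge\|v\|/L$.

**Remark 1.** Condition C.1 allows a jump of order 1 between $\beta$ and $\beta'$, provided that it occurs with probability of order $\|\beta-\beta'\|$. Condition C.2 requires neither symmetry nor definiteness of $A$, and there is no incoherence condition. Condition C.5 holds, for example, if $v^\top A_{TT}v\ge(\mu+1/L)\|v\|^2$ for all $T$ and $v$.

**Remark 2.** Condition C.4 covers the usual oracle penalties.

a. For SCAD, $q(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$, it holds with $\mu=1/(a-1)$ and $\tau_j=0$ if $\min_{j\le s}|\beta_{0j}|\ge(a+1)\lambda$.

b. The same is true with $\mu=1/a$ for $q(t)=(\lambda-t/a)_+$. This is the minimax concave penalty (Zhang 2010), and $a=1/2$ gives hard thresholding.

c. For the adaptive lasso (Zou 2006), each $q_j$ is a random constant. The condition holds with $\mu=0$ if, with probability tending to 1, $\min_{j>s}q_j\ge\lambda$ and $\sum_{j\le s}q_j^2\le\tau^2$.

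We define solutions by filling in the jumps, as is done for differential equations with discontinuous right sides (Filippov 1988). Let $\mathcal U(\beta)$ be the convex hull of all limits of $U(b_k)/n$ along sequences $b_k\to\beta$, constant sequences included. Put $\operatorname{Sgn}(t)=\{\operatorname{sgn}(t)\}$ for $t\ne0$ and $\operatorname{Sgn}(0)=[-1,1]$. We call $\beta$ a *$\tau$-zero-crossing* of (2) if
$$\|w-y\|\le\tau\quad\text{for some }w\in\mathcal U(\beta)\text{ and some }y\text{ with }y_j\in q_j(|\beta_j|)\operatorname{Sgn}(\beta_j)\text{ for all }j.$$
It is *exact* if we can take $w=y$. Where $U$ is continuous, an exact zero-crossing solves the penalized equation in the usual subgradient sense.

Let $\gamma$ be a sequence such that
$$\gamma\ge\log d,\qquad\gamma\to\infty,\qquad(s+\gamma)\log^2n\le n.\tag{4}$$
When $d\to\infty$, the natural choice is $\gamma=\log d$.

**Theorem 1.** *Assume C.1–C.4 and (4). Let $K$ be a sufficiently large constant, depending only on $L$, and suppose that*
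$$\lambda\ge K\Big\{\sqrt{\frac\gamma n}+\frac{s\log n+\sqrt m\log(nd)}{n}+\tau\Big\},\qquad K\Big\{\sqrt{\frac{s+\gamma}{n}}+\tau\Big\}\le r\le\frac1K.\tag{5}$$
*If C.5 holds, let $\mathcal C$ be the set of all $\tau$-zero-crossings in $\Theta(r)$. Otherwise let $\mathcal C$ be the set of those that also satisfy*
$$\max_{j\le s}|\beta_j-\beta_{0j}|\le\lambda,\qquad\|\beta_{S^c}\|\le\lambda/K.\tag{6}$$

*a. With probability tending to 1, $\mathcal C$ contains an exact zero-crossing.*

*b. With probability tending to 1, every $\hat\beta\in\mathcal C$ has $\hat\beta_j=0$ for all $j>s$ and $\|\hat\beta-\beta_0\|_\infty\le\lambda$. Moreover,*
$$\sup_{\hat\beta\in\mathcal C}\|\hat\beta-\beta_0\|=O_p\big(\sqrt{s/n}+\tau\big),\qquad\operatorname{diam}\mathcal C=O_p(s\log n/n+\tau).$$

*c. For any nonrandom unit vectors $c=c_n\in\mathbb R^s$,*
$$\sup_{\hat\beta\in\mathcal C}\big|c^\top(\hat\beta-\beta_0)_S-c^\top A_{SS}^{-1}\Psi_S(\beta_0)\big|=O_p\Big\{\frac{s\log n}{n}+s^{1/4}\Big(\frac{\log n}{n}\Big)^{3/4}+\tau\Big\}.\tag{7}$$
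*Suppose also that $s\log n=o(n^{1/2})$, that $\tau=o(n^{-1/2})$, and that $\sigma^2=c^\top A_{SS}^{-1}V_{SS}A_{SS}^{-\top}c$ is bounded away from 0. Then any estimator that lies in $\mathcal C$ with probability tending to 1 satisfies*
$$n^{1/2}\sigma^{-1}c^\top(\hat\beta-\beta_0)_S\to_d\mathrm N(0,1).$$

The proof is in Appendix A.

**Remark 3.** Take $R=0$, SCAD, $\tau\le1/n$, $\gamma=\log d\to\infty$, and $m\le n\log d/\log^2(nd)$. Then (5) allows a fixed radius $r$ and a level $\lambda$ of order $(\log d/n)^{1/2}+s\log n/n$. Coefficients of that order are selected with the correct signs. For $d\ge n$ and under C.5, the theorem excludes spurious solutions in a fixed ball that have up to $n/(4\log d)$ false predictors.

**Remark 4.** The fixed-dimensional oracle result of Johnson et al. (2008) is a special case. We read their assumptions as their proof uses them, with $A_{SS}$ nonsingular and with their condition C.2a holding locally uniformly.

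Their expansion and penalty conditions then hold on a ball of radius $2r$, where $n^{1/2}r\to\infty$ slowly. On an enlarged probability space, their normal limit gives $U(\beta_0)=\sum_iZ_i+o_p(n^{1/2})$ with independent $Z_i\sim\mathrm N(0,V)$. Hence C.1–C.4, (4), and (5) hold with $\psi(Z;\beta)=Z-A(\beta-\beta_0)$, $m=d$, some $\tau=o(n^{-1/2})$, some $\lambda$ with $n^{1/2}\lambda\to\infty$, and $\gamma\to\infty$ slowly. (Our $A$ has the opposite sign to theirs.) Their expansion makes all jumps $o_p(n^{1/2})$. So, with probability tending to 1, a root-$n$-consistent approximate zero-crossing in their sense satisfies (6) and is a $\tau$-zero-crossing for a suitable $\tau=o(n^{-1/2})$.

For functions of the form (3), the conditions reduce to standard ones.

**Corollary 1.** *Let $R=0$ and let $\psi$ be given by (3). Assume (4) and, for a constant $B$, the following:*

**D.1.** *$E\exp\{(u^\top x/B)^2\}\le2$ and $E\exp\{(u^\top\tilde x/B)^2\}\le2$ for all unit vectors $u$.*

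**D.2.** *$|\varphi|\le B$, and $E\{\sup_{|v'-v|\le h}|\varphi(v')-\varphi(v)|\mid x,\tilde x\}\le Bh$ for all $v$ and all $h>0$.*

**D.3.** *The function $\bar\varphi(v)=E\{\varphi(v)\mid x,\tilde x\}$ has a derivative that is bounded by $B$ and is $B$-Lipschitz. The matrix $A=-E\{\bar\varphi'(x^\top\beta_0)\tilde xx^\top\}$ satisfies $\|A_{SS}^{-1}\|\le B$.*

*Then C.1–C.3 hold for every sufficiently large $L$, depending only on $B$. Thus Theorem 1 applies under C.4 and (5).*

The proof is in Appendix B.

**Remark 5.** In Section 2.2, $\bar\varphi(v)=P(C>v\mid x)\{\alpha-P(Y\le v\mid x)\}$, and $\varphi$ jumps only at $Y$ and $C$. Thus D.2 and the smoothness in D.3 hold if $Y$ and $C$ have uniformly bounded and uniformly Lipschitz conditional densities. In Section 2.3 they hold if $Y$ has such a density given $(x,\tilde x)$ and $p$ is bounded away from 0.

We next show that the thresholds are exact. Let $X\sim\mathrm N(0,I_d)$ be part of $Z$. Let $X_*$ and $\theta$ be the first $s-1$ coordinates of $X$ and of $\beta-\beta_0$. Consider $R=0$ and
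$$\psi(Z;\beta)=X-(\beta-\beta_0)+g(Z;\theta)(\mathbf e_s+\mathbf e_{s+1}),\tag{8}$$
where the $\mathbf e_j$ are the coordinate vectors, $Eg(Z;\theta)=0$, and $g(Z;0)=0$. Here $A=V=I_d$ and $\Psi(\beta_0)=\bar X$. Let $\beta^{\rm or}$ be the oracle estimator, that is, the unique root of $U_S$ supported in $S$.

**Theorem 2.** *In model (8), let $3\le s<d$, $(s+\log d)\log^2n=o(n)$, and $\beta_{0j}=1$ for $j\le s$. Use SCAD with $a=3.7$ and $\lambda\to0$, and take $\tau=1/n$ and $r=1/K$. There is a function $g$ for which C.1–C.5 hold with $L=8$ and statements a and b hold.*

*a. Under (4) and (5), with probability tending to 1, some $\hat\beta\in\mathcal C$ satisfies*
$$\hat\beta_s-\beta_{0s}=\bar X_s+(s-2)\log n/n.$$
*Hence the normal limit in Theorem 1c fails unless $s\log n=o(n^{1/2})$.*

*b. If $s\to\infty$, $d-s\to\infty$, and $\lambda\le\frac14[\{\log(d-s)/n\}^{1/2}+s\log n/n]$, then the conclusions of Theorem 1a and 1b cannot both hold.*

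*For two other choices of $g$, the following hold as $s\to\infty$.*

*c. Let $g=I(W\le X_*^\top\theta)-I(W\le0)$, where $W\sim\mathrm N(0,1)$ is independent of $X$. Then C.1–C.5 hold, and for some $\zeta_n\to_d\mathrm N(0,1)$,*
$$\beta^{\rm or}_s-\beta_{0s}-\bar X_s=\{1+o_p(1)\}\frac{s}{\sqrt{2\pi}\,n}+\frac{s^{1/4}}{\sqrt\pi\,n^{3/4}}\,\zeta_n.$$

*d. Let $g=X_*^\top\theta/\|\theta\|^{1/2}$. Its increments are normal with variance at most $3\|\theta-\theta'\|$, but*
$$\beta^{\rm or}_s-\beta_{0s}-\bar X_s=\{1+o_p(1)\}(s/n)^{3/4}.$$

The proof is in Appendix C.

**Remark 6.** For $d\ge2s$, part b matches the level in Remark 3 up to a constant. The function in parts a and b is built for the purpose, but part c shows that an ordinary indicator attains both rates in (7) up to logarithms. Part d shows that C.1 cannot be replaced by the corresponding bound on the variance of the increments. An argument that uses only that variance cannot pass the cubic condition.

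## 4. REMARKS

Under C.1–C.4, jumps in the estimating function cost at most a factor $\log n$ in the model size relative to the $n^{1/2}$ barrier for smooth equations, and in the worst case they cost exactly that. Particular estimating functions may do better than the worst case.

We assume identically distributed observations, exponential tails, and coordinatewise penalties. For continuous functions, Gauss and Nagler (2026) allow dependence, weaker tails, and group penalties. Our zero-crossings balance all equations jointly, and for growing $s$ we make no claim about points that cross zero only one coordinate at a time. The Buckley–James function is covered in fixed dimension through Remark 4, but we have not verified C.3 for it when $s$ grows. Finally, Theorem 1 applies to the output of any algorithm that reaches $\mathcal C$, but it does not supply such an algorithm or a data-driven choice of $\lambda$.

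## APPENDIX A: PROOF OF THEOREM 1

Throughout, $n$ is large and $\ell=\log n$. The letter $C$ denotes constants that depend only on $L$, and in particular not on $K$.

### A.1 The Empirical Process at a Stable Point

For samples $z=(z_1,\dots,z_n)$ and $z'$, let $H(z,z')$ be the number of positions at which they differ.

**Lemma A.1.** *Let $\mathcal B\subset\mathbb R^s$ be a closed ball with center $\theta_0$ and radius $\rho\in(0,1]$. Let $g$ be a real Borel function with $g(\cdot\,;\theta_0)=0$ such that, for $\theta,\theta'\in\mathcal B$,*
$$Eg(Z;\theta)=0,\qquad Eg(Z;\theta)^2\le1,\qquad E|g(Z;\theta)-g(Z;\theta')|\le\|\theta-\theta'\|+n^{-1}.$$
*Put $\nu(z,\theta)=n^{-1}\sum_ig(z_i;\theta)$. Let $t\ge1$ and $\kappa\ge1/n$, and let $G$ be a Borel set with $P^n(G^c)\le e^{-t}n^{-2}/2$. Let $f:G\to\mathcal B$ be a Borel function with finitely many values such that, for $z,z'\in G$ and $\theta\in\mathcal B$,*
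$$\|f(z)-f(z')\|\le\kappa\{H(z,z')+s+t\},\tag{A.1}$$
$$|\nu(z,\theta)-\nu(z',f(z'))|\le\|\theta-f(z')\|+\kappa\{H(z,z')+s+t\}.\tag{A.2}$$
*Then, for a universal constant $C$,*
$$P^n\big[z\in G:\ |\nu(z,f(z))|>C\{\kappa(s+t)+(\kappa t\rho)^{1/2}\}\big]\le2e^{-t}.$$

*Proof.* Suppose that $\zeta>0$ and that $\{z\in G:\nu(z,f(z))>\zeta\}$ has probability greater than $e^{-t}$. Since $g$ may be replaced by $-g$, it suffices to show that $\zeta\le C\{\kappa(s+t)+(\kappa t\rho)^{1/2}\}$.

By inner regularity, this set contains a compact set $F$ with $P^n(F)\ge e^{-t}$. Likewise, $G$ contains a set $G'$ of probability at least $1-e^{-t}n^{-2}$ on which all level sets of $f$ are compact. These choices make the functions below Borel measurable.

*Step 1: Randomizing $f$.* For every sample $z$, define
$$\Lambda(\theta,z)=\min_{z'\in G'}\{H(z,z')+\|\theta-f(z')\|/\kappa\}.$$
Let $\pi_z$ be the law on $\mathcal B$ with density proportional to $e^{-\Lambda(\theta,z)}$. Changing one observation changes $\Lambda$ by at most 1. Hence $\pi_z\le e^2\pi_{z'}$ whenever $H(z,z')\le1$.

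Let $z\in G'$ and $v=f(z)$. By (A.1),
$$\|\theta-v\|/\kappa-(s+t)\le\Lambda(\theta,z)\le\|\theta-v\|/\kappa.$$
The map $\theta\mapsto(\theta+v)/2$ sends $\mathcal B$ into itself and has Jacobian $2^{-s}$. Therefore
$$\int e^{\|\theta-v\|/(2\kappa)}\pi_z(d\theta)\le e^{s+t}\,\frac{\int_{\mathcal B}e^{-\|\theta-v\|/(2\kappa)}d\theta}{\int_{\mathcal B}e^{-\|\theta-v\|/\kappa}d\theta}\le2^se^{s+t}.$$
Jensen's inequality gives
$$\int\|\theta-f(z)\|\,\pi_z(d\theta)\le4\kappa(s+t),\qquad z\in G'.\tag{A.3}$$

*Step 2: Tilting the sample.* For $0<\epsilon\le1$, let $Q$ be the law with $P^n$-density proportional to $e^{-\epsilon H(z,F)}$, where $H(z,F)=\min_{z'\in F}H(z,z')$. The normalizing constant is at least $e^{-t}$. Hence $Q(G')\ge1-n^{-2}$ and $\int e^{\epsilon H(z,F)}dQ\le e^t$, and the latter implies $\int H(z,F)\,dQ\le t/\epsilon$.

Under $Q$, the conditional law of one observation given the others has a $P$-density $\chi$ with values in $[e^{-\epsilon},e^\epsilon]$. In particular, $\chi\le e$ and $|\chi-1|\le2\epsilon$. Draw $z$ from $Q$ and then $\tilde\theta$ from $\pi_z$, and write $\tilde E$ for the joint expectation.

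*Step 3: An upper bound.* Condition on all observations except the $i$th. Write $\pi^y$ for $\pi_z$ with $z_i=y$, and let $\pi^*=\pi^{y_0}$ for a fixed point $y_0$. Since $g$ has mean 0 under $P$, the conditional mean of $g(z_i;\tilde\theta)$ equals
$$\iiint\{g(y;\theta)-g(y;\theta')\}\,\pi^y(d\theta)\,\pi^*(d\theta')\,\chi(y)P(dy)+\iint g(y;\theta')\{\chi(y)-1\}\,\pi^*(d\theta')P(dy).$$
We have $\chi(y)\pi^y\le e^3\pi^*$, and $\pi^*$ does not depend on $y$. Taking absolute values and integrating over $y$ first bounds the display by
$$e^3(J+n^{-1})+2\epsilon(\rho+n^{-1}),\qquad J=\iint\|\theta-\theta'\|\,\pi^*(d\theta)\,\pi^*(d\theta').$$
We always have $J\le2$. If $z\in G'$, then $\pi^*\le e^2\pi_z$ and (A.3) give $J\le8e^4\kappa(s+t)$. Averaging over the sample and over $i$, we obtain
$$\tilde E\,\nu(z,\tilde\theta)\le C\{\kappa(s+t)+\epsilon\rho\}.$$
The bound $\chi(y)\pi^y\le e^3\pi^*$ also gives $\tilde Eg(z_i;\tilde\theta)^2\le e^3$, so $\tilde E\nu(z,\tilde\theta)^2\le e^3$.

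*Step 4: A lower bound.* For $z\in G'$, apply (A.2) and then (A.1) with a nearest point $z'\in F$. This gives
$$\nu(z,\tilde\theta)\ge\zeta-\|\tilde\theta-f(z)\|-2\kappa\{H(z,F)+s+t\}.$$
By the Cauchy–Schwarz inequality, the complement of $G'$ contributes at most $e^{3/2}/n$ in absolute value to $\tilde E\nu(z,\tilde\theta)$. Hence
$$\tilde E\,\nu(z,\tilde\theta)\ge\zeta/2-6\kappa(s+t)-2\kappa t/\epsilon-e^{3/2}/n.$$
Steps 3 and 4 give $\zeta\le C\{\kappa(s+t)+\kappa t/\epsilon+\epsilon\rho\}$. Take $\epsilon=\min\{1,(\kappa t/\rho)^{1/2}\}$. ∎

### A.2 Uniform Bounds

Write $\Theta_T=\Theta_T(1/(8L^2))$, and take $K\ge8L^2$. For each $T\in\mathcal T$, choose a finite set $\mathcal N_T\subset\Theta_T$ that contains $\beta_0$ and comes within $\ell_1$-distance $n^{-L}/2$ of every point of $\Theta_T$. Since $|T|\le2n$, the volume bound allows $|\mathcal N_T|\le e^{C|T|\ell}$. Also choose a set $\mathcal V_T$ of at most $5^{|T|}$ unit vectors supported in $T$ such that $\|y_T\|\le2\max_{u\in\mathcal V_T}u^\top y$ for all $y$.

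If $Ee^{|\xi|}\le1+\vartheta$ and $0<\epsilon\le1$, then the inequality $e^{\epsilon\xi}\le1+\epsilon\xi+\epsilon^2(e^{|\xi|}-1)$ gives $Ee^{\epsilon(\xi-E\xi)}\le e^{\epsilon^2\vartheta}$. The mean of $n$ independent copies therefore satisfies
$$P\{|\bar\xi-E\xi|>\epsilon\vartheta+x/(n\epsilon)\}\le2e^{-x}.\tag{A.4}$$
Apply this to $u^\top\psi(Z;\beta_0)/L$ for $u\in\mathcal V_S$, with $\epsilon=\{(s+x)/n\}^{1/2}$ and with $x+3s$ in place of $x$. We obtain
$$P\big[\|\Psi_S(\beta_0)\|>C\{(s+x)/n\}^{1/2}\big]\le e^{-x},\qquad0<x\le n-s.\tag{A.5}$$

For $1\le t\le2\gamma$, put
$$\omega_k=\{s\ell+k\log(nd)+t\}/n.$$
From now on, $k$ stands for $|T\setminus S|$.

**Lemma A.2.** *For $1\le t\le2\gamma$, there is a Borel set $G_t$ with $P^n(G_t^c)\le e^{-t}n^{-2}/2$ on which $\|\Psi_S(\beta_0)\|\le C\{(s+t+\ell)/n\}^{1/2}$ and the following hold for all $T\in\mathcal T$. If $\beta,\beta'\in\Theta_T$ and $\|b-\beta\|_1\le n^{-L}/2$, then*
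$$\|\{\Psi(b)-\Psi(\beta')-M(\beta)+M(\beta')\}_T\|\le\|\beta-\beta'\|/(4L)+C\omega_k.\tag{A.6}$$
*If $v\in\mathcal N_S$ and $I\subseteq\{1,\dots,n\}$, then*
$$\Big\|n^{-1}\sum_{i\in I}\psi_T(Z_i;v)\Big\|\le C(|I|\ell/n+\omega_k).\tag{A.7}$$

*Proof.* The first bound is (A.5) with $x=t+3\ell$.

For $u\in\mathcal V_T$ and $v,v'\in\mathcal N_T$, apply (A.4) to $u^\top\{\psi(Z;v)-\psi(Z;v')\}/L$ with $\epsilon=1/(8L^2)$. Except with probability $2e^{-x}$,
$$|u^\top\{\Psi(v)-\Psi(v')-M(v)+M(v')\}|\le\|v-v'\|/(8L)+C(1+x)/n.$$

Let $\Omega(Z)$ be the supremum in C.1 with $\beta=\beta'=v$. Then $Ee^{\Omega/L}\le1+1/n$. Thus $E\Omega\le L/n$, and $\sum_i\Omega(Z_i)\le L(1+x)$ except with probability $e^{-x}$.

For $v\in\mathcal N_S$, C.1 and the Cauchy–Schwarz inequality give $E\exp\{|u^\top\psi(Z;v)|/(2L)\}\le e$. Since $\sum_In^{-|I|}\le e$, Markov's inequality shows that, except with probability $e^{1-x}$,
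$$\sum_{i\in I}|u^\top\psi(Z_i;v)|\le2L(|I|+|I|\ell+x)\quad\text{for all }I.$$

For a given $k\le n$, there are at most $d^ke^{C(s+k)\ell}$ choices of $T,u,v,v'$. Taking $x$ to be a large multiple of $n\omega_k$ makes the total failure probability as small as required. This proves (A.7).

For (A.6), approximate $\beta$ and $\beta'$ by $v,v'\in\mathcal N_T$. Both $b$ and $\beta$ are within $\ell_1$-distance $n^{-L}$ of $v$. The bounds on $\Omega$ therefore control the approximation errors in both $\Psi$ and $M$. Maximizing over $\mathcal V_T$ completes the proof. ∎

Combining (A.6) with C.2 gives, on $G_t$,
$$\|\{\Psi(b)-\Psi(\beta')+A(\beta-\beta')\}_T\|\le\|\beta-\beta'\|/(2L)+C\omega_k.\tag{A.8}$$
Since $\|A_{SS}^{-1}\|\le L$, it follows that
$$\|\beta-\beta'\|\le2L\|\Psi_S(\beta)-\Psi_S(\beta')\|+C\omega_0,\qquad\beta,\beta'\in\Theta_S.\tag{A.9}$$

### A.3 A Reference Root and Its Expansion

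Let $\beta^\circ$ minimize $\|\Psi_S\|$ over $\mathcal N_S$, with ties broken in a fixed order. It does not depend on $t$. By (4), $\omega_0\le2\{(s+t)/n\}^{1/2}$. Hence, on $G_t$, (A.9) gives
$$\|\beta^\circ-\beta_0\|\le4L\|\Psi_S(\beta_0)\|+C\omega_0\le\rho_t:=C\{(s+t+\ell)/n\}^{1/2}.\tag{A.10}$$
Note that $\rho_t\to0$ uniformly in $t\le2\gamma$.

Let $\beta^+$ be supported in $S$, with $\beta^+_S=\beta^\circ_S+A_{SS}^{-1}\Psi_S(\beta^\circ)$. It is within $C\rho_t$ of $\beta_0$, so it lies in $\Theta_S$. Apply (A.8) with $\beta=\beta^+$, $\beta'=\beta^\circ$, and $b\in\mathcal N_S$ approximating $\beta^+$. We get $\|\Psi_S(b)\|\le\|\Psi_S(\beta^\circ)\|/2+C\omega_0$. The minimality of $\beta^\circ$ then implies that, on $G_t$,
$$\|\Psi_S(\beta^\circ)\|\le C\omega_0.\tag{A.11}$$

Let $u$ be a nonrandom unit vector. Assume either that $u$ is supported in $S$, or that it is supported in some $S\cup\{j\}$ and $t=2\gamma$. In both cases the relevant $\omega_k$ is at most $C(s+t)\ell/n$. We apply Lemma A.1 with $\mathcal B=\Theta_S(\rho_t)$, $G=G_t$, $f=\beta^\circ$, $\kappa=C\ell/n$, and
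$$g(Z;\theta)=u^\top\{\psi(Z;\theta)-\psi(Z;\beta_0)-M(\theta)\}/(2L).$$
The moment assumptions on $g$ follow from C.1.

To check (A.1) and (A.2), take $z,z'\in G_t$. Apply (A.7) to each sample, with $I$ the set of positions where they differ. At every point of $\mathcal N_S$, the values of $\Psi_S$ computed from the two samples then differ by at most $C\{H(z,z')+s+t\}\ell/n$, and so do those of $u^\top\Psi$.

By (A.11) for $z'$, the function $\Psi_S$ computed from $z$ is therefore of at most this size at $f(z')$. Now (A.9) and (A.11) for $z$ yield (A.1). For (A.2), use (A.6) to pass from $\nu(z,\theta)$ to $\nu(z,f(z'))$. Then use the comparison of the two samples, at $f(z')$ and at $\beta_0$, to pass to $\nu(z',f(z'))$.

By C.2, $|u^\top\{M(\beta^\circ)+A(\beta^\circ-\beta_0)\}|\le L\rho_t^2\le C(s+t)\ell/n$. Lemma A.1 thus shows that, with probability at least $1-3e^{-t}$, the sample lies in $G_t$ and
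$$|u^\top\{\Psi(\beta^\circ)-\Psi(\beta_0)+A(\beta^\circ-\beta_0)\}|\le C\Delta_t,\qquad\Delta_t=\frac{(s+t)\ell}{n}+\Big(\frac{t\ell\rho_t}{n}\Big)^{1/2}.\tag{A.12}$$

### A.4 Completion of the Proof

First take $t=2\gamma$. By (4), $\ell\rho_t\le C$ and $\gamma\ell/n\le(\gamma/n)^{1/2}$. Hence (5) gives
$$\Delta_t\le C\lambda/K,\qquad\omega_k+\tau\le C\max(1,\sqrt k)\,\lambda/K\quad(k\le m),\qquad\omega_0+\tau\le Cr/K.\tag{A.13}$$

Regard vectors in $\mathbb R^s$ as vectors in $\mathbb R^d$ supported in $S$, and define
$$u_j=A_{SS}^{-\top}\mathbf e_j\quad(j\le s),\qquad u_j=\mathbf e_j-A_{SS}^{-\top}A_{jS}^\top\quad(j>s).$$
These vectors have norm at most $1+L^2$. The quantity $u_j^\top A(\beta^\circ-\beta_0)$ equals $\beta^\circ_j-\beta_{0j}$ for $j\le s$ and equals 0 for $j>s$.

Apply (A.12) to each $u_j/\|u_j\|$, and use (A.4) to bound $|u_j^\top\Psi(\beta_0)|$ by $C(\gamma/n)^{1/2}$. The total failure probability is at most $5de^{-2\gamma}\to0$. Together with (A.11) and (A.13), this gives the first two of the following bounds when $K$ is large:
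$$\|\beta^\circ-\beta_0\|_\infty\le\lambda/2,\qquad\max_{j>s}|\Psi_j(\beta^\circ)|\le\lambda/2,\qquad\|\beta^\circ-\beta_0\|\le r/2.\tag{A.14}$$
The third holds with probability tending to 1 by the first inequality in (A.10) and by (A.5) with $x=\gamma$.

Let $\mathcal E$ be the intersection of $G_{2\gamma}$, the event (A.14), and the events in C.3 and C.4. Its probability tends to 1. The bounds in (A.8) and C.3 hold for all $b$ near $\beta$, so they pass to limits and to convex combinations. Thus, on $\mathcal E$, for all $T\in\mathcal T$, $\beta\in\Theta_T(r)$, and $w\in\mathcal U(\beta)$,
$$\|\{w-\Psi(\beta^\circ)+A(\beta-\beta^\circ)\}_T\|\le\|\beta-\beta^\circ\|/(2L)+C(\omega_k+\tau).\tag{A.15}$$

*Part a.* Let $\mathcal B^\circ$ be the closed ball of vectors supported in $S$ with center $\beta^\circ$ and radius $C_1(\omega_0+\tau)$. The constant $C_1$ is chosen below and depends only on $L$. For large $K$, (A.13) and (A.14) show that $\mathcal B^\circ\subset\Theta_S(r)$ and that (6) holds on $\mathcal B^\circ$. In particular, $q_j(|\beta_j|)\le\tau_j$ there for $j\le s$. Define
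$$\Gamma(\beta)=\big\{\beta_S+A_{SS}^{-1}(w_S-y):\ w\in\mathcal U(\beta),\ y_j\in q_j(|\beta_j|)\operatorname{Sgn}(\beta_j)\text{ for }j\le s\big\}.$$
By (A.11) and (A.15), every point of $\Gamma(\beta)$ is within $\|\beta-\beta^\circ\|/2+C(\omega_0+\tau)$ of $\beta^\circ$. So $\Gamma$ maps $\mathcal B^\circ$ into itself if $C_1$ is large.

By (A.8) and C.3, every coordinate of $U$ is bounded near $\mathcal B^\circ$. The set of limits of $U/n$ is therefore nonempty and compact at each point of $\mathcal B^\circ$, and it has a closed graph. By Carathéodory's theorem, the same is true of its convex hull $\mathcal U$. Hence $\Gamma$ has nonempty convex values and a closed graph. Such a map of a compact convex set into itself has a fixed point (Kakutani 1941).

At the fixed point, $w_S=y$ for some admissible $w$ and $y$. For $j>s$, apply (A.15) to the same $w$ with $T=S\cup\{j\}$. This gives
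$$|w_j|\le\lambda/2+C\lambda/K\le\lambda\le q_j(0).$$
The fixed point is thus an exact zero-crossing, and it lies in $\mathcal C$.

*Part b.* On $\mathcal E$, let $\hat\beta\in\mathcal C$, with $w$ and $y$ as in the definition of a zero-crossing. Put $\delta=\hat\beta-\beta^\circ$ and $T=S\cup\{j:\hat\beta_j\ne0\}$. For $j\le s$, C.4 and (A.14) provide $y_j^*$ with
$$|y_j-y_j^*|\le\tau_j,\qquad|y_j^*|\le\mu(|\hat\beta_j-\beta_{0j}|-\lambda)_+\le\mu|\delta_j|.$$
For $j\in T\setminus S$, put $y_j^*=y_j-\Psi_j(\beta^\circ)$. Here $\delta_j=\hat\beta_j\ne0$, so
$$y_j^*\operatorname{sgn}(\delta_j)\ge\lambda/2-\mu|\delta_j|.$$
By (A.11) and (A.15),
$$\|A_{TT}\delta_T+y^*\|\le\|\delta\|/(2L)+C(\omega_k+\tau).\tag{A.16}$$
The last two displays imply
$$\sqrt k\,\lambda/2\le\|y^*\|+\mu\|\delta\|\le C(\|\delta\|+\omega_k+\tau).\tag{A.17}$$

Suppose first that C.5 holds. The bounds on $y^*$ show that $y^*=D\delta_T$ for a diagonal matrix $D$ with diagonal entries at least $-\mu$. Then (A.16) gives $\|\delta\|\le C(\omega_k+\tau)$.

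Suppose instead that (6) holds. Then $y_S^*=0$, and the rows of (A.16) indexed by $S$ give
$$\|\delta_S\|\le L^2\|\hat\beta_{S^c}\|+\|\delta\|/2+C(\omega_k+\tau).$$
Hence $\|\delta\|\le C(\|\hat\beta_{S^c}\|+\omega_k+\tau)$, where $\|\hat\beta_{S^c}\|\le\lambda/K$.

In either case, if $k\ge1$, then (A.13) and (A.17) give $\sqrt k\,\lambda/2\le C\sqrt k\,\lambda/K$. This is false for large $K$. Therefore $k=0$ and $\|\delta\|\le C(\omega_0+\tau)\le\lambda/2$. With (A.14), this proves the first assertion of part b. It also gives $\|y_S\|\le\tau$, and so $\|w_S\|\le2\tau$.

Now fix any $t\ge1$, so that $t\le2\gamma$ for large $n$. On $\mathcal E\cap G_t$, both (A.11) and (A.15) hold with this $t$. Since $\|w_S\|\le2\tau$, they yield
$$\sup_{\hat\beta\in\mathcal C}\|\hat\beta-\beta^\circ\|\le C\{(s\ell+t)/n+\tau\}.\tag{A.18}$$
This bounds the diameter of $\mathcal C$. The rate of convergence follows from (A.5), the first inequality in (A.10), and $s\ell/n\le(s/n)^{1/2}$.

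*Part c.* Apply (A.12) with fixed $t$ and with $u$ proportional to $A_{SS}^{-\top}c$. By (A.11) and (A.18), the left side of (7) is at most $C(\Delta_t+\tau)$ with probability at least $1-3e^{-t}-o(1)$. Since
$$\Delta_t\le Ct\{s\ell/n+s^{1/4}(\ell/n)^{3/4}\}$$
and $t$ is arbitrary, (7) follows.

If $s\ell=o(n^{1/2})$ and $\tau=o(n^{-1/2})$, then the right side of (7) is $o_p(n^{-1/2})$. The variables $c^\top A_{SS}^{-1}\psi_S(Z_i;\beta_0)$ have mean 0, variance $\sigma^2$, and bounded third absolute moments by C.1. Lyapunov's theorem completes the proof. ∎

## APPENDIX B: PROOF OF COROLLARY 1

Condition C.3 is trivial. The first bound in C.1 holds for large $L$ because $|u^\top\psi|\le B|u^\top\tilde x|$.

For the second bound, put $h=|x^\top(\beta-\beta')|+n^{-L}\|x\|_\infty$. Let $\Omega\le2B$ be the supremum in D.2 for this $h$ and for $v=x^\top\beta'$. The supremum in C.1 is at most $|u^\top\tilde x|\,\Omega$. By convexity and D.2,
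$$E\big(e^{|u^\top\tilde x|\Omega/L}-1\big)\le E\Big\{\frac{\Omega}{2B}\big(e^{2B|u^\top\tilde x|/L}-1\big)\Big\}\le\frac12(Eh^2)^{1/2}\Big\{E\big(e^{2B|u^\top\tilde x|/L}-1\big)^2\Big\}^{1/2}.$$
By D.1 and Jensen's inequality, $E\|x\|_\infty^2\le B^2\log(2d)\le B^2n$. Thus $(Eh^2)^{1/2}\le B(\|\beta-\beta'\|+1/n)$. By D.1 again, the last factor in the display tends to 0 as $L\to\infty$, at a rate that depends only on $B$. This proves C.1.

For any unit vector $u$, D.3 gives
$$|u^\top\{M(\beta)-M(\beta')+A(\beta-\beta')\}|\le B\,E\big[|u^\top\tilde x|\,\{|x^\top(\beta-\beta_0)|+|x^\top(\beta'-\beta_0)|\}\,|x^\top(\beta-\beta')|\big].$$
Hölder's inequality and D.1 yield the displayed bound in C.2. They also give $\|A\|\le B^3$. ∎

## APPENDIX C: PROOF OF THEOREM 2

In model (8), $M(\beta)=-(\beta-\beta_0)$. Hence C.2–C.5 and the first bound in C.1 hold with $L=8$.

*Construction for parts a and b.* Put $\kappa=(s-2)\log n$. Let $\mathcal L$ be the set of nonzero points of the lattice $n^{-3}\mathbb Z^{s-1}$ in the unit ball. Let $Z$ consist of $X$ and variables $W_v$, $v\in\mathcal L$, all mutually independent. Each $W_v$ takes the values $\kappa$ and $-\kappa$ with probability $e^{-\kappa}/(2n)$ each, and is 0 otherwise. Set $g(Z;\theta)=W_v$ if $\|\theta-v\|_\infty\le n^{-3}/4$, and set $g=0$ outside these cubes.

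An $\ell_1$-ball of radius $n^{-8}$ meets at most one cube. So the supremum in C.1 is at most $\|\beta-\beta'\|+n^{-8}+\sqrt2(|W_v|+|W_{v'}|)$ for some nonrandom $v$ and $v'$. Since $Ee^{|W_v|}\le1+1/n$, Hölder's inequality bounds the expectation in C.1 by
$$\exp\{(\|\beta-\beta'\|+4/n)/8\}\le1+\|\beta-\beta'\|+1/n.$$
Thus C.1 holds.

With probability tending to 1, $\|\bar X_*\|\le1/2$. At least $n^{s-1}$ points of $\mathcal L$ then lie within $\ell_\infty$-distance $n^{-2}$ of $\bar X_*$, and hence within Euclidean distance $1/n$. The events $\{\sum_iW_{iv}=\kappa\}$ are independent of one another and of $\bar X$. Each has probability at least $\frac12e^{-\kappa}(1-1/n)^{n-1}\ge n^{2-s}/6$. The conditional probability that none occurs among these points is therefore at most $e^{-n/6}$.

Choose such a point $v$ for which the event occurs. Define $\hat\beta$ by $\theta=v$, $\hat\beta_s=\beta_{0s}+\bar X_s+\kappa/n$, and $\hat\beta_{S^c}=0$. Then $\|\hat\beta-\beta_0\|\to0$ in probability, so with probability tending to 1 the penalty vanishes on $S$ and $\hat\beta\in\Theta(r)$. Moreover,
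$$\|\Psi_S(\hat\beta)\|\le1/n,\qquad\Psi_{s+1}(\hat\beta)=\bar X_{s+1}+\kappa/n,\qquad\Psi_j(\hat\beta)=\bar X_j\quad(j>s+1).$$

*Part a.* With probability tending to 1, $\max_j|\bar X_j|\le2(\gamma/n)^{1/2}$. Under (5), it follows that $|\Psi_j(\hat\beta)|\le\lambda$ for all $j>s$, so $\hat\beta\in\mathcal C$. Since $n^{1/2}\bar X_s$ is standard normal, the normal limit requires $\kappa=o(n^{1/2})$.

*Part b.* We have $\max_{j>s+1}|\bar X_j|=\{1+o_p(1)\}\{2\log(d-s)/n\}^{1/2}$ and $\bar X_{s+1}=O_p(n^{-1/2})$. So, with probability tending to 1, at least one of $\max_{j>s+1}|\bar X_j|$ and $\bar X_{s+1}+\kappa/n$ exceeds $\lambda$.

If the first does, then no exact zero-crossing vanishes outside $S$. Otherwise, the intermediate value theorem gives $b>0$ with $b+q(b)=\bar X_{s+1}+\kappa/n$, and $b\to0$ in probability. Changing $\hat\beta_{s+1}$ to $b$ then gives an element of $\mathcal C$ with a false predictor.

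*Part c.* The indicator changes within the supremum in C.1 only if
$$|W-X_*^\top\theta'|\le|X_*^\top(\theta-\theta')|+n^{-8}\|X_*\|.$$
This event has probability at most $\vartheta=\|\beta-\beta'\|+1/n$. The expectation in C.1 is therefore at most $e^{\vartheta/8}\{1+(e^{\sqrt2/8}-1)\vartheta\}\le1+\vartheta$.

For any $g$, the oracle estimator has $\theta=\bar X_*$, and so
$$\beta^{\rm or}_s-\beta_{0s}-\bar X_s=n^{-1}\sum_ig(Z_i;\bar X_*).$$
Put $\varrho=\|\bar X_*\|$ and $a_i=X_{*i}^\top\bar X_*$. Then $n\varrho^2/s\to1$ in probability. Given $\bar X_*$, the $a_i$ are jointly distributed as $\varrho^2+\varrho(\xi_i-\bar\xi)$, with independent standard normal $\xi_i$.

Given all the $X_i$, the summands $g(Z_i;\bar X_*)$ are independent and bounded. Their means are $\Phi(a_i)-1/2=a_i/\sqrt{2\pi}+O(|a_i|^3)$, where $\Phi$ is the standard normal distribution function. Their variances are $|a_i|/\sqrt{2\pi}+O(a_i^2)$. The means therefore sum to $n\varrho^2/\sqrt{2\pi}+O_p(n\varrho^3)$. The variances sum to $\{1+o_p(1)\}n\varrho/\pi$, which diverges. The conditional Lindeberg theorem gives the result.

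*Part d.* Let $a=\|\theta\|$ and $b=\|\theta'\|$, and let $\phi$ be the angle between $\theta$ and $\theta'$. The variance of the increment is
$$(\sqrt a-\sqrt b)^2+2\sqrt{ab}\,(1-\cos\phi)\le|a-b|+2\{2ab(1-\cos\phi)\}^{1/2}\le3\|\theta-\theta'\|.$$
Finally, $n^{-1}\sum_ig(Z_i;\bar X_*)=\varrho^{3/2}=\{1+o_p(1)\}(s/n)^{3/4}$. ∎
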